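# A short proof of strong convergence of the inertial Halpern-type method for split feasibility and fixed point problems in real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi, Abass, Aphane and Oyewole proved that an inertial Halpern-type method with a dynamical stepsize converges strongly to a common solution of a split feasibility problem and a fixed point problem, provided that one exists and the parameters satisfy suitable control conditions. Their spaces are $p$-uniformly convex and uniformly smooth, and their mapping is Bregman strongly nonexpansive. We give a short, self-contained proof of this theorem. One three-point inequality, applied to each of the three lines of the method, produces a single estimate from which convergence follows. We need no preliminary proof of boundedness, no division into cases, no auxiliary lemma on real sequences and no continuity of a duality mapping. Under the same control conditions, the proof covers Bregman relatively nonexpansive mappings and $p$-uniformly convex spaces that are merely smooth.

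**Keywords** Split feasibility problem · Bregman distance · Halpern iteration · Inertial method · Three-point identity

**Mathematics Subject Classification** 47H09 · 47J05 · 47J25

## 1 Introduction

Let $F:X_1\to X_2$ be a bounded linear operator between $p$-uniformly convex and smooth real Banach spaces, and let $C\subset X_1$ and $Q\subset X_2$ be nonempty, closed and convex. The split feasibility problem (SFP) asks for a point of

$$\Omega:=C\cap F^{-1}(Q).\tag{1.1}$$

Given also a mapping $S:X_1\to X_1$, we look for a point of $\Gamma:=\Omega\cap Fix(S)$.

The SFP goes back to Censor and Elfving [5]. Byrne [3] solved it by the CQ algorithm, which Schöpfer et al. [14] carried over to Banach spaces. López et al. [10] chose the stepsize without reference to $\|F\|$, and Shehu et al. [15] used a stepsize of this kind in an inertial hybrid projection method in Banach spaces. Ugwunnadi et al. [18] replaced the hybrid projection by a Halpern step. With $J$ the duality mapping of $X_1$, $\Pi_C$ the Bregman projection and $f(u)=\frac1p\|(I-P_Q)Fu\|^p$, their method is

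$$\begin{cases}u_n=J^{-1}\big[Jx_n+\theta_n(Jx_n-Jx_{n-1})\big],\\[2pt] y_n=\Pi_CJ^{-1}\Big[Ju_n-\rho_n\dfrac{f^{p-1}(u_n)}{\|\nabla f(u_n)\|^p}\nabla f(u_n)\Big],\\[6pt] x_{n+1}=\Pi_CJ^{-1}\big[\alpha_nJv+\beta_nJy_n+\gamma_nJSy_n\big],\quad n\ge1.\end{cases}\tag{1.2}$$

Their main theorem [18, Theorem 3.1] states that $x_n\to\Pi_\Gamma v$ when $\Gamma\neq\emptyset$, both spaces are uniformly smooth, $S$ is Bregman strongly nonexpansive and the parameters satisfy control conditions.

The proof in [18] follows the usual pattern for Halpern-type methods. One shows by induction that the iterates are bounded. One then derives two estimates for the Bregman distance to the solution: the first controls the residuals, and the second has the form required by Xu's lemma [20]. Finally, one treats separately the case in which this distance is not eventually monotone, by Maingé's lemma [11].

We know of no other proof of that theorem. The closest general argument that we know is due to Aoyama et al. [1, Theorem 4.1], for the normalized duality mapping and without inertia. It also uses a boundedness step, two estimates and both lemmas. Its application to a step like the third line of (1.2) needs a further argument based on uniform smoothness (see [1, Theorem 5.5], a result of Nilsrakoo and Saejung [12]). The lemmas of Saejung and Yotkaew [13] and of He and Yang [9] move the division into cases into a statement about real sequences, but their usual application still requires boundedness and both estimates. In Euclidean space, Barros et al. [2] recently analyzed Halpern's iteration for operators with a decrease property by means of a lemma on one scalar recursion.

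**Question.** Can the strong convergence of (1.2) be obtained directly from one inequality, without this machinery?

We show that it can. The simplifications are as follows.

**Remark 1.1**

(i) The usual convexity estimate for the third line of (1.2) discards the Bregman distances from $v$, $y_n$ and $Sy_n$ to $x_{n+1}$. We keep all three.

(ii) The distance from $v$ to $x_{n+1}$ bounds the iterates at the only indices where a bound is needed. It also identifies the limit, by weak lower semicontinuity. This removes the boundedness step and the second estimate.

(iii) The other two distances force $y_n-Sy_n\to0$ at those indices. Hence we use neither uniform smoothness nor the strong nonexpansiveness of $S$.

(iv) The resulting inequality shows that, eventually, each step either leaves a small error or reduces the error by a fixed multiple of $\alpha_n$. Since $\sum\alpha_n=\infty$, convergence follows without the lemmas of Xu and Maingé.

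The ingredients have earlier sources. The three-point identity is due to Chen and Teboulle [6], and inequalities like Lemma 2.2 below are standard for mirror descent methods (see, e.g., [8]). The stepsize computation adapts that of [15, 18]. Examining the indices at which the error fails to decrease is the idea behind Maingé's lemma, and descent arguments like (iv) are familiar in hierarchical minimization [4, 16, 21]. Our contribution is to combine these ideas so that the single inequality (3.7) proves the whole theorem. A few conventions in the statement of [18] need to be made precise, which we do in Remark 3.3.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Throughout this section, $X$ is a $p$-uniformly convex and smooth real Banach space and $\frac1p+\frac1q=1$.

The duality mapping $J=J_X^p:X\to X^*$ is the Gâteaux derivative of $\frac1p\|\cdot\|^p$. It satisfies $\langle Jx,x\rangle=\|x\|^p=\|Jx\|^q$. The space $X$ is reflexive, and $J$ is a bijection with inverse $J^q_{X^*}$ (see [7]). Since $X^*$ is $q$-uniformly smooth, there is a constant $C_q>0$ such that (see [19])

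$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^{-1}\xi\rangle+C_q\|\eta\|^q,\qquad\xi,\eta\in X^*.\tag{2.1}$$

For $X=X_1$, this is the constant that appears in the stepsize condition. We put $\kappa:=C_q/q$.

As in [18], the Bregman distance is

$$\Delta_p(x,y):=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p\ge0 .$$

It is convex and continuous in $y$, and therefore weakly lower semicontinuous in $y$. Expanding the definition gives the three-point identity

$$\Delta_p(w,z)+\Delta_p(x,w)-\Delta_p(x,z)=\langle Jx-Jw,z-w\rangle.\tag{2.2}$$

Let $K\subset X$ be nonempty, closed and convex. The metric projection $P_Kx$ and the Bregman projection $\Pi_Kx$ are the unique minimizers over $K$ of $\|x-\cdot\|$ and $\Delta_p(x,\cdot)$, respectively. Their first-order optimality conditions read

$$\langle J(x-P_Kx),z-P_Kx\rangle\le0,\qquad z\in K,\tag{2.3}$$

$$\langle Jx-J\Pi_Kx,z-\Pi_Kx\rangle\le0,\qquad z\in K.\tag{2.4}$$

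**Definition 2.1** Let $S:X\to X$. We write $z\in\widehat{Fix}(S)$ if there is a sequence $z_n\rightharpoonup z$ with $z_n-Sz_n\to0$. The mapping $S$ is *Bregman relatively nonexpansive* if $\widehat{Fix}(S)\ne\emptyset$ and

$$\Delta_p(Sx,z)\le\Delta_p(x,z),\qquad x\in X,\ z\in\widehat{Fix}(S).\tag{2.5}$$

It is *Bregman strongly nonexpansive* if, in addition, $\Delta_p(z_n,Sz_n)\to0$ whenever $\{z_n\}$ is bounded, $z\in\widehat{Fix}(S)$ and $\Delta_p(z_n,z)-\Delta_p(Sz_n,z)\to0$.

**Lemma 2.2** *Let $K\subset X$ be nonempty, closed and convex. Let $w_1,\dots,w_k\in X$ and $\eta\in X^*$, and let $t_1,\dots,t_k\ge0$ have sum $1$. If $w=\Pi_KJ^{-1}\big(\sum_it_iJw_i+\eta\big)$, then*

$$\Delta_p(w,z)+\sum_it_i\Delta_p(w_i,w)\le\sum_it_i\Delta_p(w_i,z)+\langle\eta,w-z\rangle,\qquad z\in K.$$

*Proof* By (2.4), $\sum_it_i\langle Jw_i-Jw,z-w\rangle\le\langle\eta,w-z\rangle$. Apply (2.2) to each term of the sum. □

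**Lemma 2.3** *For all $x,y\in X$, $\eta\in X^*$ and $t>0$,*

$$\langle\eta,x-y\rangle\le t\,\Delta_p(x,y)+\kappa\,t^{1-q}\|\eta\|^q.\tag{2.6}$$

*In particular,*

$$\|x-y\|^p\le p\,C_q^{p-1}\Delta_p(x,y).\tag{2.7}$$

*Proof* Young's inequality and (2.1) give

$$\langle Jx-\eta,y\rangle\le\tfrac1q\|Jx-\eta\|^q+\tfrac1p\|y\|^p\le\tfrac1q\|x\|^p-\langle\eta,x\rangle+\kappa\|\eta\|^q+\tfrac1p\|y\|^p,$$

which is (2.6) for $t=1$. For general $t$, replace $\eta$ by $\eta/t$ and multiply by $t$. For (2.7), take $\eta=J(x-y)$ and $t=C_q^{p-1}$, so that $\kappa t^{1-q}=1/q$. □

**Lemma 2.4** *If $S$ is Bregman relatively nonexpansive, then $\widehat{Fix}(S)=Fix(S)$, and this set is closed and convex.*

*Proof* Let $H$ be the set of all $z$ such that $\Delta_p(Sx,z)\le\Delta_p(x,z)$ for every $x\in X$. The difference of the two sides is continuous and affine in $z$, so $H$ is closed and convex. We have $Fix(S)\subset\widehat{Fix}(S)\subset H$ by (2.5). Taking $x=z$ and using (2.7) shows that $H\subset Fix(S)$. □

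## 3 Main result

In this section $J=J^p_{X_1}$ and

$$f(u):=\tfrac1p\|(I-P_Q)Fu\|^p,\qquad\nabla f(u):=F^*J^p_{X_2}(I-P_Q)Fu .$$

When $\nabla f(u_n)=0$, the gradient term in (1.2) is taken to be zero.

**Theorem 3.1** *Let $X_1$ and $X_2$ be $p$-uniformly convex and smooth real Banach spaces, let $F:X_1\to X_2$ be bounded and linear, and let $C\subset X_1$ and $Q\subset X_2$ be nonempty, closed and convex. Let $S:X_1\to X_1$ be Bregman relatively nonexpansive (for instance, Bregman strongly nonexpansive), with $\Gamma=\Omega\cap Fix(S)\ne\emptyset$. Given $v,x_0,x_1\in X_1$, let $\{x_n\}$ be generated by (1.2), where*

(C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $\liminf_n\beta_n>0$ and $\liminf_n\gamma_n>0$;*

(C3) *$\theta_n\ge0$ and $\theta_n\|Jx_n-Jx_{n-1}\|\le\lambda_n$, with $\lambda_n=o(\alpha_n)$;*

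(C4) *$\rho_n>0$ and $\liminf_n\rho_n\big(p-C_q\rho_n^{q-1}/q\big)>0$.*

*Then $\{x_n\}$ converges strongly to $x^*=\Pi_\Gamma v$.*

*Proof* By Lemma 2.4, $\Gamma$ is closed and convex, so $x^*$ is well defined. Put

$$a_n:=\Delta_p(x_n,x^*),\qquad b_n:=\Delta_p(u_n,x^*),\qquad m:=\Delta_p(v,x^*)=\min_{z\in\Gamma}\Delta_p(v,z).$$

We apply Lemma 2.2, with $z=x^*$, to each line of (1.2).

*First line.* Take $K=X_1$ and $\eta=e_n:=\theta_n(Jx_n-Jx_{n-1})$. By Lemma 2.2, (C3) and (2.6) with $t=\alpha_n/2$,

$$b_n\le a_n+\langle e_n,u_n-x^*\rangle\le a_n+\frac{\alpha_n}2b_n+2^{q-1}\kappa\,\alpha_n\Big(\frac{\lambda_n}{\alpha_n}\Big)^q .$$

Thus

$$\Big(1-\frac{\alpha_n}2\Big)b_n\le a_n+o(\alpha_n).\tag{3.1}$$

*Second line.* Let $h_n:=(I-P_Q)Fu_n$. Since $Fx^*\in Q$, (2.3) gives

$$\langle\nabla f(u_n),u_n-x^*\rangle=\|h_n\|^p+\langle J^p_{X_2}h_n,P_QFu_n-Fx^*\rangle\ge\|h_n\|^p=pf(u_n).\tag{3.2}$$

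Write $y_n=\Pi_CJ^{-1}(Ju_n-\eta_n)$, where $\eta_n$ is the gradient term, and put $\sigma_n:=f(u_n)/\|\nabla f(u_n)\|$. If $\nabla f(u_n)=0$, then $h_n=0$ by (3.2), and we put $\sigma_n:=0$. From these definitions, (3.2) and $\|\nabla f(u_n)\|\le\|F\|\|h_n\|^{p-1}$, we get

$$\|\eta_n\|^q=\rho_n^q\sigma_n^p,\qquad\langle\eta_n,u_n-x^*\rangle\ge p\rho_n\sigma_n^p,\qquad\|h_n\|\le p\|F\|\sigma_n.\tag{3.3}$$

Condition (C4) says that $\liminf_n(p\rho_n-\kappa\rho_n^q)>0$, and in particular $\{\rho_n\}$ is bounded. We can therefore fix $\delta\in(0,1)$ so small that $p\rho_n-\kappa(1-\delta)^{1-q}\rho_n^q\ge\delta$ for all large $n$. From now on we consider only such $n$. By Lemma 2.2, (3.3) and (2.6) with $t=1-\delta$,

$$\begin{aligned}\Delta_p(y_n,x^*)+\Delta_p(u_n,y_n)&\le b_n-\langle\eta_n,u_n-x^*\rangle+\langle\eta_n,u_n-y_n\rangle\\&\le b_n-p\rho_n\sigma_n^p+(1-\delta)\Delta_p(u_n,y_n)+\kappa(1-\delta)^{1-q}\rho_n^q\sigma_n^p .\end{aligned}$$

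Thus

$$\Delta_p(y_n,x^*)\le b_n-\delta\big[\Delta_p(u_n,y_n)+\sigma_n^p\big].\tag{3.4}$$

*Third line.* By Lemma 2.2 with $\eta=0$, and by (2.5),

$$\begin{aligned}a_{n+1}+\alpha_n\Delta_p(v,x_{n+1})&+\beta_n\Delta_p(y_n,x_{n+1})+\gamma_n\Delta_p(Sy_n,x_{n+1})\\&\le\alpha_nm+(1-\alpha_n)\Delta_p(y_n,x^*).\end{aligned}\tag{3.5}$$

*The combined inequality.* Collect the residuals in

$$r_n:=\beta_n\Delta_p(y_n,x_{n+1})+\gamma_n\Delta_p(Sy_n,x_{n+1})+(1-\alpha_n)\delta\big[\Delta_p(u_n,y_n)+\sigma_n^p\big].$$

Substituting (3.4) into (3.5) gives

$$a_{n+1}+\alpha_n\Delta_p(v,x_{n+1})+r_n\le\alpha_nm+(1-\alpha_n)b_n.\tag{3.6}$$

Adding (3.1) and dividing by $\alpha_n$, we arrive at

$$\boxed{\ \frac{b_n}2+\Delta_p(v,x_{n+1})+\frac{r_n}{\alpha_n}\le m+\frac{a_n-a_{n+1}}{\alpha_n}+o(1).\ }\tag{3.7}$$

*Convergence.* Fix $\varepsilon>0$. We claim that there is $n_0$ such that

$$a_{n+1}\le\max\{3\varepsilon,\ a_n-\varepsilon\alpha_n\},\qquad n\ge n_0.\tag{3.8}$$

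Suppose instead that this inequality fails for all $n$ in an infinite set $N$, and take all limits along $N$. For $n\in N$, the right side of (3.7) is at most $m+\varepsilon+o(1)$, and the three terms on the left are nonnegative. Hence $r_n\to0$, and $\{x_{n+1}\}_{n\in N}$ is bounded by (2.7). After shrinking $N$, we may assume that $x_{n+1}\rightharpoonup w\in C$.

Since $r_n\to0$, it follows from (C2), (2.7) and (3.3) that

$$y_n-x_{n+1}\to0,\qquad Sy_n-x_{n+1}\to0,\qquad u_n-y_n\to0,\qquad h_n\to0.\tag{3.9}$$

So $y_n\rightharpoonup w$ and $y_n-Sy_n\to0$, which gives $w\in\widehat{Fix}(S)=Fix(S)$. Also $P_QFu_n=Fu_n-h_n\rightharpoonup Fw$, which gives $Fw\in Q$. Thus $w\in\Gamma$, and

$$\liminf\Delta_p(v,x_{n+1})\ge\Delta_p(v,w)\ge m .$$

Now (3.7) yields $\limsup b_n\le2\varepsilon$. But (3.6) gives $3\varepsilon<a_{n+1}\le b_n+\alpha_nm$ for $n\in N$, and $\alpha_n\to0$. This contradiction proves (3.8).

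Iterating (3.8), we obtain

$$a_{n+1}\le\max\Big\{3\varepsilon,\ a_{n_0}-\varepsilon\sum_{k=n_0}^n\alpha_k\Big\},$$

and by (C1) the right side equals $3\varepsilon$ for large $n$. Since $\varepsilon$ was arbitrary, $a_n\to0$. By (2.7), $x_n\to x^*$. □

Taking $S=I$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$, we recover [18, Corollary 3.2].

**Corollary 3.2** *Let $X_1$, $X_2$, $F$, $C$ and $Q$ be as in Theorem 3.1, with $\Omega\ne\emptyset$, and assume (C1), (C3) and (C4). If the third line of (1.2) is replaced by*

$$x_{n+1}=\Pi_CJ^{-1}\big[\alpha_nJv+(1-\alpha_n)Jy_n\big],$$

*then $\{x_n\}$ converges strongly to $\Pi_\Omega v$.*

**Remark 3.3** Theorem 3.1 contains [18, Theorem 3.1]. Uniformly smooth spaces are smooth, and (C1) and (C4) are assumed there. The rule $0\le\theta_n\le\min\{\theta,\lambda_n/\|Jx_n-Jx_{n-1}\|\}$, used there when $x_n\neq x_{n-1}$, gives (C3). The upper bound imposed there on $\lambda_n$ is not needed. We read three points of that statement as follows.

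(i) The constant $C_q$ is that of (2.1) for the dual space $X_1^*$. This is how it is used in [18, (3.3)].

(ii) The conditions $\beta_n\in(a,b)\subset(0,1)$ and $\gamma_n\in(c,d)\subset(0,1)$ are understood with $a,c>0$, which gives (C2). Remark 3.4 covers $a=0$ as well, while Example 4.1 shows that the lower bound on $\gamma_n$ cannot be dropped.

(iii) In (2.5) the fixed point is the second argument of $\Delta_p$. This is the standard notion [17] in the present notation, and it is the inequality used in [18, (3.11)]. The definition printed in [18, Section 2] has the arguments in the opposite order. With that order, the asserted limit $\Pi_\Gamma v$ need not be well defined (Example 4.2).

**Remark 3.4** If $S$ is Bregman strongly nonexpansive, then Theorem 3.1 holds without the assumption $\liminf_n\beta_n>0$. Indeed, that assumption was used only for the first limit in (3.9). In deriving (3.5) we discarded the nonnegative term $\gamma_n[\Delta_p(y_n,x^*)-\Delta_p(Sy_n,x^*)]$. If we include it in $r_n$, then (3.6) and (3.7) remain true, and so $\Delta_p(y_n,x^*)-\Delta_p(Sy_n,x^*)\to0$ along $N$. Moreover, $\{y_n\}_{n\in N}$ is bounded, because $\{b_n\}_{n\in N}$ is bounded by (3.7) and $u_n-y_n\to0$. Strong nonexpansiveness and (2.7) now give $y_n-Sy_n\to0$ along $N$. The first limit in (3.9) then follows from the second.

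## 4 Examples

The method is unchanged, so we refer to [18, Section 4] for numerical experiments. The two examples below justify the readings adopted in Remark 3.3.

**Example 4.1** Let $X_1=X_2=C=Q=\mathbb R$, $p=2$, $F=I$ and $S=0$. Then $S$ is Bregman strongly nonexpansive and $\Gamma=\{0\}$. Take $\theta_n=0$, $\alpha_n=\gamma_n=\frac1{n+2}$, $\beta_n=\frac n{n+2}$, $v=1$ and $x_1=\frac12$. The method becomes $x_{n+1}=\alpha_n+(1-2\alpha_n)x_n$, so $x_n=\frac12$ for all $n\ge1$. Hence it is not enough to assume that $\beta_n,\gamma_n\in(0,1)$.

**Example 4.2** Let $X_1=X_2=C=Q=(\mathbb R^2,\|\cdot\|_4)$, $p=4$ and $F=I$, so that $J(s,t)=(s^3,t^3)$. Let $K\subset X_1^*$ be the segment joining $(1,0)$ and $(0,1)$. Let $\Pi_K^*$ be the projection onto $K$ for the Bregman distance $\Delta_q$ of $X_1^*$, and put $S:=J^{-1}\Pi_K^*J$. Then $S$ is a retraction onto the compact arc

$$A=\{(s,t):s,t\ge0,\ s^3+t^3=1\},$$

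so $\Gamma=Fix(S)=\widehat{Fix}(S)=A$. Formulas (2.2) and (2.4) also hold for $\Delta_q$ in $X_1^*$. Since $\Delta_p(x,y)=\Delta_q(Jy,Jx)$, they give

$$\Delta_p(z,Sx)+\Delta_p(Sx,x)\le\Delta_p(z,x),\qquad x\in X_1,\ z\in A.$$

Thus $S$ satisfies the definition of strong nonexpansiveness with the arguments of $\Delta_p$ reversed. For $v=(-1,-1)$,

$$\Delta_p\big(v,(s,t)\big)=\tfrac32+s+t+\tfrac14(s^4+t^4).$$

This equals $\frac32+\frac54$ at $(1,0)$. At the only point of $A$ with $s=t$, it exceeds the larger number $\frac32+2^{2/3}$. By symmetry, there are at least two minimizers on $A$, so $\Pi_\Gamma v$ is not well defined.

## 5 Conclusion

We have derived the strong convergence theorem of [18] from the single inequality (3.7). The simplification comes from keeping all the terms of the three-point inequality in the Halpern step: they supply the boundedness, the vanishing fixed point residual and the identification of the limit, which are usually proved separately. When $\Gamma\ne\emptyset$ and (C1)–(C4) hold, the same proof applies to Bregman relatively nonexpansive mappings in $p$-uniformly convex and smooth real Banach spaces.
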